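# Choosing the Rotation in the Second Order Ensemble Adjustment Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second order nonlinear ensemble adjustment filter (NLEAF) of Lei and Bickel moves each particle by an affine map that matches the posterior mean and covariance. This fixes the map up to an orthogonal matrix $U$, which they set to the identity. We ask when one update produces the exact posterior in the large ensemble limit, and how the answer depends on $U$. The forecast may be any distribution with a finite nonsingular covariance.

For linear observations with Gaussian noise we find all forecasts for which $U=I$ is exact. In almost every linear coordinate system, it is exact only if the ensemble Kalman filter already is. A rotation that depends on the observations can be exact on a much larger class, including parabolic, log-normal and helical forecasts, but no rotation is exact unless the observed variables are Gaussian. For any bounded, positive and continuous likelihood, we show how to learn from the ensemble a rotation that is consistent whenever some rotation is. No rule based on a fixed number of posterior moments has this property.

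## 1 Introduction

The update step of a filter turns a sample from the forecast distribution of a state $X_f\in\mathbb R^p$ into a sample from the distribution of $X_f$ given an observation $Y=y\in\mathbb R^q$. The ensemble Kalman filter (EnKF) does this by a shift that is linear in the observation. The second order NLEAF [10, 11] also adjusts the spread. It simulates an observation $y'$ from each particle $x$ and applies
$$x\mapsto m_1(y)+m_2(y)^{1/2}\,U\,m_2(y')^{-1/2}\big(x-m_1(y')\big),\tag{1}$$
where $m_1$ and $m_2$ are the posterior mean and covariance and $U$ is orthogonal. Lei and Bickel note that $U$ has no effect on the first two moments, and motivate $U=I$ by a Gaussian model [10, Section 3.2.2]. Their consistency theorem concerns the first order filter. Since the second order filter is designed for non-Gaussian forecasts, it is natural to ask which of these it treats correctly, and whether $U=I$ is the right choice for them.

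The closest work is that of Jorgensen and Marzouk [9]. They characterize the joint laws for which the EnKF is exact. They also treat updates that are affine in $(x,y')$ with matrices independent of $y$, which can be exact only if the posteriors are translates of one another. The matrix in (1) depends on both $y$ and $y'$, so (1) lies outside that class. Spantini, Baptista and Marzouk [12] observe that a transport update is exact if it is built from a map making the state independent of the observation. This criterion does not tell which forecasts admit such a map of a given form. The second order transform filters of [1] reproduce two moments rather than the whole law.

Under Gaussian noise the posteriors form an exponential family. Ferguson [6] determined the scalar location and scale families that are exponential, and [5, 8] study natural exponential families invariant under a group. In our problem no group is given, the parameter moves only in the observed directions, and the affine maps may mix observed and unobserved variables.

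We obtain the following results for a single update and a forecast with finite nonsingular covariance. The first three assume linear observations with Gaussian noise.

1. Among updates (1) that merely shift the observed variables, an exact one exists if and only if the forecast is an affine flow run for an independent Gaussian time (Theorem 2).
2. The choice $U=I$ is exact if and only if, in addition, the flow can be chosen to satisfy a symmetry condition (Theorem 3). Unless the EnKF is exact, this fails in almost every coordinate system (Corollary 4).
3. If any rotation is exact, then the observed variables are Gaussian (Theorem 5).
4. A rotation fitted to the ensemble is consistent whenever an exact rotation exists (Theorem 8).

Section 2 defines exactness and Section 3 states the results. Section 4 works out two examples. In the first, Cholesky factors give the exact posterior while $U=I$ has total variation error arbitrarily close to one. The remaining proofs are in Appendix A.

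## 2 Background of the second order filter

### 2.1 The update at a single time step

Let $g(y;x)$ be the likelihood. We always assume the following.

(A0) $X_f$ has a finite nonsingular covariance matrix.

(A1) $g$ is positive, bounded and continuous.

The forecast need not have a density. The posterior $\pi_y$ has the same null sets as the forecast, so $m_2(y)$ is nonsingular. By dominated convergence, $\pi_y$, $m_1(y)$ and $m_2(y)$ are continuous in $y$. Let $S_y=m_2(y)^{1/2}$ be the symmetric positive root, and let $\nu_y$ be the law of $S_y^{-1}(x-m_1(y))$ under $\pi_y$. We write $\tau\rho$ for the image of a measure $\rho$ under a map $\tau$.

A *rule* is a measurable function $U(y,y')$ with values in the orthogonal group $O(p)$. Let $\xi_{y,y'}$ be the map (1) with $U=U(y,y')$. Every affine map that carries the first two moments of $\pi_{y'}$ to those of $\pi_y$ has this form. For example, the *Cholesky rule* has linear part $L_yL_{y'}^{-1}$, where $L_y$ is the lower triangular Cholesky factor of $m_2(y)$.

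**The second order NLEAF with rule $U$**

1. Given i.i.d. forecast particles $x_f^{(1)},\dots,x_f^{(n)}$, draw $y^{(i)}\sim g(\cdot\,;x_f^{(i)})$ independently.
2. Let $\hat m_1(\cdot)$ and $\hat m_2(\cdot)$ be the mean and covariance of the particles under weights proportional to $g(\cdot\,;x_f^{(j)})$.
3. Apply $\xi_{y,y^{(i)}}$ to $x_f^{(i)}$, with $\hat m_1,\hat m_2$ in place of $m_1,m_2$.

### 2.2 Exact rules

Let $\pi_y^U$ be the law of $\xi_{y,Y}(X_f)$. We call $U$ *exact* if $\pi_y^U=\pi_y$ for almost every $y$. Likewise, the EnKF is exact if $X_f+K(y-Y)$ has law $\pi_y$ for almost every $y$, where $K=\mathrm{Cov}(X_f,Y)\mathrm{Var}(Y)^{-1}$.

**Lemma 1.** *Assume (A0) and (A1).*

*(a) For every rule and every $y$, the empirical distribution of the updated particles converges weakly to $\pi_y^U$, almost surely.*

*(b) $U$ is exact if and only if $U(y,y')\nu_{y'}=\nu_y$ for almost all $(y,y')$. For a continuous rule the identity then holds everywhere.*

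*(c) An exact rule exists if and only if every $\pi_y$ is an invertible affine image of $\pi_0$.*

We compare distributions in the kernel norm [7]
$$\|\rho\|^2=\iint e^{-|x-x'|^2/2}\,\rho(dx)\rho(dx').\tag{2}$$
This is the $L^2$ norm of the characteristic function under a standard Gaussian weight. It is therefore a rotation invariant Hilbert norm, it is at most one on probability measures, and it metrizes their weak convergence.

## 3 The choice of rotation

In Sections 3.1–3.3 we use the observation model of the experiments in [10], unless stated otherwise.

(A2) $Y=HX_f+\epsilon$, where $H$ has rank $q\ge1$, and $\epsilon\sim N(0,R)$ is independent of $X_f$ with $R$ nonsingular.

This implies (A1). We call $Z=HX_f$ the observed variables.

### 3.1 Flow models

A *flow* is a continuous family $(\phi_s)_{s\in\mathbb R^q}$ of invertible affine maps of $\mathbb R^p$ such that
$$\phi_s\phi_{s'}=\phi_{s+s'},\qquad H\phi_s(x)=Hx+s.$$
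The linear part of $\phi_s$ is $e^{A(s)}$, where $A(s)=\sum_js_jA_j$ and the *generators* $A_j$ commute. We say that $X_f$ is a *flow model* if, for some flow,
$$X_f=\phi_Z(W),\qquad Z\text{ is Gaussian},\qquad W\text{ is independent of }Z.\tag{3}$$

Here are four examples with $q=1$. The variable $V$ is independent of $Z$ and otherwise arbitrary, subject to (A0), and $O_s$ is the planar rotation through the angle $s$.

- $(Z,\,Z+V)$, with $\phi_s(x)=(x_1+s,\ x_2+s)$.
- $(Z,\,e^ZV)$, with $\phi_s(x)=(x_1+s,\ e^sx_2)$.
- $(Z,\,Z^2+V)$, with $\phi_s(x)=(x_1+s,\ x_2+2sx_1+s^2)$.
- $(Z,\,O_ZV)$ with $V\in\mathbb R^2$, and $\phi_s(x_1,v)=(x_1+s,\ O_sv)$.

A *shift rule* is a rule with $HS_yU(y,y')S_{y'}^{-1}=H$. Its update acts on the observed variables by a translation.

**Theorem 2.** *Under (A0) and (A2), an exact shift rule exists if and only if $X_f$ is a flow model. In that case an exact rule is*
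$$U(y,y')=S_y^{-1}\exp\big\{A\big(Hm_1(y)-Hm_1(y')\big)\big\}\,S_{y'}.\tag{4}$$

### 3.2 The choice $U=I$

In general $U=I$ is not a shift rule, because symmetric roots mix the coordinates. The main step in the next theorem is to show that exactness forces it to be one.

**Theorem 3.** *Under (A0) and (A2), the rule $U=I$ is exact if and only if $X_f$ is a flow model for a flow whose generators satisfy*
$$A_jS_0=S_0A_j^T,\qquad j=1,\dots,q.\tag{5}$$

Under (5) the matrices $S_0^{-1/2}A_jS_0^{1/2}$ are symmetric and commute, so the generators have a common real eigenbasis. Thus $U=I$ can follow translations and dilations, but no shear or rotation. Even for dilations, (5) depends on the coordinates in which the roots are taken.

**Corollary 4.** *Assume (A0) and (A2). Let $\mathcal T$ be the set of invertible matrices $T$ for which $U=I$ is exact when the filter is run on the state $TX_f$. The following are equivalent.*

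1. *$X_f=BZ+W$ for a matrix $B$, with $Z$ Gaussian and $W$ independent of $Z$.*
2. *The EnKF is exact.*
3. *$\mathcal T$ contains every invertible matrix.*
4. *$\mathcal T$ is not a Lebesgue null set.*

The null set can be nonempty. For $(Z,e^ZV)$ with $EV=0$, both $S_0$ and the generator are diagonal, so $I\in\mathcal T$. The EnKF is not exact here, since the posterior covariance varies with $y$.

### 3.3 Arbitrary rotations

An arbitrary rule may exchange observed and unobserved directions. One might hope to use this freedom to absorb changes in the shape of the posterior of $Z$. The next theorem excludes that, even for polynomial observations.

**Theorem 5.** *Assume (A0), and let $Y=h(X_f)+\epsilon$, where $h$ is a polynomial map and $\epsilon$ is as in (A2). If an exact rule exists, then $h(X_f)$ is Gaussian, possibly degenerate.*

This gives complete answers in three further cases.

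**Corollary 6.** *Assume (A0) and (A2).*

*(a) If $q=p$, an exact rule exists if and only if $X_f$ is Gaussian.*

*(b) If $H=(I_q,0)$, the Cholesky rule is exact if and only if $X_f$ is a flow model with lower triangular generators.*

*(c) Let $q=1$, and suppose that the multiples of $Hx$ are the only linear functions of $x$ that are Gaussian under $\pi_0$. Then an exact rule exists if and only if $X_f$ is a flow model.*

If approximation and extra state variables are allowed, Theorem 5 is the only obstruction.

**Proposition 7.** *Assume (A0) and (A2), with $Z$ Gaussian, and let $\delta>0$. On a suitable probability space there are a finite dimensional flow model $\tilde X$ and an affine map $\Pi$ with $E|X_f-\Pi\tilde X|^2<\delta$. The observed variables of $\tilde X$ are its first $q$ coordinates, they equal $Z$, and the Cholesky rule is exact for $\tilde X$.*

### 3.4 Learning the rotation from the ensemble

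Formula (4) requires the generators, which are usually unknown. Instead, one can rotate the two standardized weighted ensembles into the best alignment. This works for any likelihood satisfying (A1).

**The aligned NLEAF**

1. Split $2n$ forecast particles into two halves, and draw the $y^{(i)}$ as before.
2. For particle $i$, compute $\hat m_1$ and $\hat m_2$ at $y$ and at $y^{(i)}$ from the half that does not contain it. Let $\hat\nu_y$ and $\hat\nu_{y^{(i)}}$ be the weighted empirical distributions of that half, standardized by these estimates.
3. Choose, measurably, a minimizer $U_i$ of $\|U\hat\nu_{y^{(i)}}-\hat\nu_y\|$ over $O(p)$.
4. Apply (1) with the estimates of step 2 and $U=U_i$. If an estimated covariance is singular, leave the particle in place.

The split keeps a particle from influencing the choice among nearly tied rotations, except through its simulated observation. For the almost sure statement below, the halves are the first $n$ terms of two independent i.i.d. sequences.

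**Theorem 8.** *Assume (A0) and (A1), and fix $y$. Let $\hat F_u$ be the empirical distribution produced by the aligned NLEAF, and let $\hat\nu_u$ be its image under $x\mapsto S_y^{-1}(x-m_1(y))$. Then*
$$\limsup_{n\to\infty}\|\hat\nu_u-\nu_y\|\le E\min_{U\in O(p)}\|U\nu_Y-\nu_y\|,\quad a.s.\tag{6}$$
*In particular, if any exact rule exists, then $\hat F_u\to\pi_y$ weakly, almost surely.*

The bound (6) is a second order counterpart of [10, Theorem 1].

## 4 Examples

In this section $Z$ and $\epsilon$ are independent standard normal variables and $Y=Z+\epsilon$. The posterior of $Z$ is $N(y/2,1/2)$.

### 4.1 A parabolic forecast

**Proposition 9.** *Let $X_f=(Z,Z^2+\sigma V)$, where $V$ is an independent standard normal variable and $\sigma\ge0$. The Cholesky rule is exact. For every $y$, the first marginal of $\pi_y^I$ is not Gaussian, and*
$$\mathrm{TV}(\pi_y^I,\pi_y)\to1\quad\text{as }\sigma\to0.$$

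The EnKF gets the first marginal right, since $(Z,Y)$ is Gaussian. So $U=I$ can introduce an error that the EnKF does not make.

*Proof.* The first claim follows from Corollary 6(b). Direct calculation gives
$$m_2(y)=\frac12\begin{pmatrix}1&y\\y&y^2+1+2\sigma^2\end{pmatrix}.$$
Let $P=S_yS_{y'}^{-1}$ with $y'\ne y$. This matrix is similar to a symmetric positive definite one, has determinant one, and satisfies $Pm_2(y')P^T=m_2(y)$. If $P_{12}=0$, then $P_{11}$ is a positive eigenvalue with $P_{11}^2=1$. Both eigenvalues are then one, so $P=I$ and $y=y'$. Hence $P_{12}\ne0$.

Given $Y=y'$, the updated first coordinate is $P_{12}Z^2+P_{11}Z+P_{12}\sigma V$ plus a constant. Since $|P_{12}|$ is bounded below on a set of $y'$ of positive probability, the first marginal of $\pi^I_y$ lacks some exponential moment. It is therefore not Gaussian.

For $\sigma=0$, the posterior is carried by the parabola $x_2=x_1^2$. Given $Y=y'$, the updated point is $(u(Z),w(Z))$ for polynomials with $\deg u=2$ and $\deg w\le2$. As $w-u^2$ has degree four, this point almost surely misses the parabola. The total variation distance is thus one at $\sigma=0$. Both laws are weakly continuous in $\sigma$, and total variation is weakly lower semicontinuous. ∎

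### 4.2 A helical forecast

The aligned NLEAF compares whole distributions. The next example shows that a fixed number of moments cannot replace them.

**Proposition 10.** *For every $d$ there are two flow models in $\mathbb R^3$, with the same law of $Y$ and the same posterior moments up to order $d$ at every $y$, such that no rule is exact for both.*

*Proof.* Take $N>\max(d,2)$. Let $V$ be independent of $Z$ and uniform on the vertex set $\Delta$ of a centered regular $N$-gon of radius $\sqrt2$. Consider $(Z,V)$ and $(Z,O_ZV)$. For a polynomial $f$ of degree less than $N$, the function $s\mapsto Ef(O_sV)$ is a trigonometric polynomial of degree less than $N$ with period $2\pi/N$. It is therefore constant, and the moments agree.

The standardized posteriors are the laws of $(Z',V)$ and $(Z',O_{y/2+Z'/\sqrt2}V)$, with $Z'$ standard normal and independent of $V$. Suppose that one matrix $U(y,y')$ satisfies the identity of Lemma 1(b) in both models. By the first model it preserves $\mathbb R\times\Delta$, so it equals $\mathrm{diag}(\pm1,D)$ with $D\Delta=\Delta$. In the second model, the sections of the supports at first coordinate zero give $DO_{y'/2}\Delta=O_{y/2}\Delta$. Hence $y\equiv\pm y'$ modulo $4\pi/N$, which holds only on a null set. ∎

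Table 1: Consistency of four updates. The variable $V$ is standard normal, except in the fourth row, where it is uniform on $\Delta$.

| Forecast | EnKF | $U=I$ | Cholesky | aligned |
|---|---|---|---|---|
| $(Z,Z+V)$ | ✓ | ✓ | ✓ | ✓ |
| $(Z,e^ZV)$ | ✗ | for a null set of coordinates | ✓ | ✓ |
| $(Z,Z^2+V)$ | ✗ | ✗ | ✓ | ✓ |
| $(Z,O_ZV)$ | ✗ | ✗ | ✗ | ✓ |
| non-Gaussian observed variable | ✗ | ✗ | ✗ | ✗ |

## 5 Conclusion

The orthogonal matrix in the second order NLEAF leaves two moments unchanged, yet it can decide between the exact posterior and an almost disjoint law. Under linear Gaussian observations and in generic coordinates, $U=I$ is exact no more often than the EnKF. Other rotations handle nonlinear dependence of the unobserved variables on the observed ones, while a non-Gaussian observed marginal is beyond every rotation.

These results concern one update with a large ensemble, and an update that is not exact may still be accurate. We have not listed all forecasts that admit an arbitrary exact rule under partial observation. Outside Corollary 6 we have the necessary condition of Theorem 5 and the sufficient condition of Theorem 2. Convergence rates, localization and the cost of the non-convex alignment step also remain to be studied.

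## A Proofs

### A.1 Proof of Lemma 1

(a) The summands defining $\hat m_1$ and $\hat m_2$ are continuous in the observation and dominated by a multiple of $1+|x|^2$. By the uniform law of large numbers, $\hat m_1\to m_1$ and $\hat m_2\to m_2$ locally uniformly, almost surely. The computed update thus differs from $\xi_{y,y^{(i)}}(x_f^{(i)})$ by $o(1)$, uniformly over the pairs $(x_f^{(i)},y^{(i)})$ in any compact set. The limiting fraction of pairs outside that set can be made arbitrarily small. The variables $\xi_{y,y^{(i)}}(x_f^{(i)})$ are i.i.d. with law $\pi_y^U$, which proves the claim.

(b) Let $P_Y$ be the law of $Y$, which has a positive density. Exactness says that $\nu_y=\int U(y,y')\nu_{y'}\,P_Y(dy')$ for almost all $y$. When this holds, the variance identity in the Hilbert norm (2) gives
$$\int\|U(y,y')\nu_{y'}-\nu_y\|^2P_Y(dy')=\int\|\nu_{y'}\|^2P_Y(dy')-\|\nu_y\|^2.$$
The right side has integral zero against $P_Y(dy)$. This proves necessity, and sufficiency is immediate. The last statement follows from the continuity of $\nu_y$.

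(c) The set of triples $(y,y',U)$ with $U\nu_{y'}=\nu_y$ is closed. Since $O(p)$ is compact, its projection to the pairs $(y,y')$ is closed. If an exact rule exists, this projection is dense by (b), so it contains every pair.

Conversely, an affine map between two laws with mean zero and identity covariance is orthogonal. If all posteriors are affinely equivalent, the closed set above has a nonempty compact section over every pair. A measurable selection from these sections is an exact rule. ∎

### A.2 Symmetries of the Laplace transform

In A.2–A.6 the noise is Gaussian and $Z=h(X_f)$, with $h$ a polynomial map. Under (A2), $h(x)=Hx$. Put $\mu=\pi_0$ and $\theta=R^{-1}y$. Then
$$\pi_y=\mu_\theta:=e^{b_\theta}\mu,\qquad b_\theta=\theta^Th-\Lambda(\theta),\qquad\Lambda(\theta)=\log\int e^{\theta^Th}d\mu.$$
The density of $\mu$ with respect to the forecast law is proportional to $\exp(-h^TR^{-1}h/2)$. Hence
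$$\Lambda(\theta)\le\text{const}+\theta^TR\theta/2,\tag{7}$$
and $Z$ is Gaussian under $\mu$ if and only if it is Gaussian under the forecast law.

Let $\mathcal E$ consist of the polynomials $v$ of degree at most $\max(1,\deg h)$ such that $\int e^{tv}d\mu<\infty$ for all real $t$. We identify polynomials that agree $\mu$-almost everywhere. By Hölder's inequality $\mathcal E$ is a vector space. It is finite dimensional and contains the constants and all $b_\theta$. The function
$$\Psi(v)=\log\int e^v\,d\mu$$
is finite and convex on $\mathcal E$, hence continuous.

Let $\Gamma$ be the group of invertible affine maps $\gamma$ of $\mathcal E$ such that $\Psi\circ\gamma=\Psi$ and $\gamma(v+c)=\gamma(v)+c$ for all constants $c$. It is a closed subgroup of the affine group of $\mathcal E$.

**Lemma 11.** *(a) If $\tau$ is an invertible affine map of $\mathbb R^p$ with $\tau\mu=\mu_\theta$, then $v\mapsto v\circ\tau^{-1}+b_\theta$ belongs to $\Gamma$.*

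*(b) For each $\gamma\in\Gamma$, all eigenvalues of its linear part have modulus one.*

*Proof.* (a) The measures $\tau\mu$ and $\mu$ have the same null sets, so composition with $\tau$ is well defined and injective. For $v\in\mathcal E$,
$$\int e^{v\circ\tau}d\mu=\int e^{v+b_\theta}d\mu<\infty.$$
Applying this to all multiples of $v$ shows that $v\mapsto v\circ\tau$ maps $\mathcal E$ into itself. It is therefore a bijection of $\mathcal E$. Replacing $v$ by $v\circ\tau^{-1}$ in the display gives the invariance of $\Psi$.

(b) Write $\gamma(v)=Lv+b$. Fix $0<\delta<1$ and put $w=-(1-\delta)b/\delta$. Since $(1-\delta)Lv=(1-\delta)\gamma(v)+\delta w$, convexity gives
$$\Psi\big((1-\delta)Lv\big)\le(1-\delta)\Psi(v)+\delta\Psi(w).$$
For $r>\max(0,\Psi(w))$, the map $(1-\delta)L$ therefore sends the set $\{v:\Psi(v)\le r,\ \Psi(-v)\le r\}$ into itself. This set is a neighborhood of zero. It is bounded, because on it
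$$\int v^2d\mu\le\int(e^v+e^{-v})\,d\mu\le2e^r.$$
So the powers of $(1-\delta)L$ are bounded. Letting $\delta\to0$, the spectral radius of $L$ is at most one. The same argument applies to $\gamma^{-1}$. ∎

### A.3 Proof of Theorem 2

Assume (A0) and (A2), and consider the following condition.

(S) For every $\theta$ there is an invertible affine $\tau$ such that $\tau\mu=\mu_\theta$ and $H\tau(x)-Hx$ is constant in $x$.

Let $G$ be the set of all these maps as $\theta$ varies, and write $z(\tau)=H\tau(x)-Hx$.

**Lemma 12.** *Under (S), $Z$ is Gaussian under $\mu$ with a nonsingular covariance $C$, the set $G$ is a closed group, and*
$$\tau\mu_\theta=\mu_{\theta+C^{-1}z(\tau)}\qquad(\tau\in G).\tag{8}$$

*(a) For every flow with values in $G$, $X_f$ is a flow model with that flow.*

*(b) There is a flow with values in the center of $G$.*

*(c) There are commuting real matrices $A_1^+,\dots,A_q^+$ with the following property. If the linear part of $\tau\in G$ is diagonalizable with positive eigenvalues, then it equals $\exp\sum_jz_j(\tau)A_j^+$.*

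*Proof.* By (S), the laws of $Z$ under the $\mu_\theta$ are translates of one another. Their covariance $\nabla^2\Lambda(\theta)$ is thus a constant $C$, which is nonsingular by (A0) and (A2). So $Z$ is Gaussian.

Comparing means shows that $\tau\mu=\mu_{C^{-1}z(\tau)}$. The density of $\tau\mu_\theta$ with respect to $\tau\mu$ is proportional to $\exp(\theta^TH\tau^{-1}x)$, and hence to $\exp(\theta^THx)$. This proves (8). It follows that $G$ is a group, closed by weak continuity, and that $z:G\to\mathbb R^q$ is a continuous surjective homomorphism.

(a) The map $w(x)=\phi_{-Hx}(x)$ satisfies $w\circ\phi_s=w$. By (8) it has the same law under every $\mu_\theta$. For bounded measurable $f$ this means
$$\int e^{\theta^THx}f(w(x))\,d\mu=e^{\Lambda(\theta)}\int f(w(x))\,d\mu.$$
By uniqueness of Laplace transforms, $w(x)$ and $Hx$ are independent under $\mu$. This is Basu's argument [2]. The forecast law differs from $\mu$ by a density depending only on $Hx$, so independence holds under the forecast law too. Take $W=w(X_f)$.

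(b) View affine maps as $(p+1)\times(p+1)$ matrices. Let $\mathfrak g$ be the Lie algebra of $G$, and $\mathfrak k$ that of $\ker z$. Elements of $\ker z$ preserve the mean and covariance of $\mu$, so $\ker z$ is conjugate to a group of orthogonal matrices. The form $\mathrm{tr}(\zeta\zeta')$ is therefore negative definite on $\mathfrak k$.

Let $\mathfrak a$ be the orthogonal complement of $\mathfrak k$ in $\mathfrak g$ for this form. Then $\mathfrak g=\mathfrak k\oplus\mathfrak a$, and both summands are invariant under conjugation by $G$. For $\tau\in G$ and $\zeta\in\mathfrak a$, the difference $\tau\zeta\tau^{-1}-\zeta$ lies in $\mathfrak a$. It also lies in $\mathfrak k$, because $\mathbb R^q$ is abelian. So it is zero, and $\exp\mathfrak a$ is central.

The differential $dz$ is surjective, since $z$ is a surjective homomorphism of second countable Lie groups. It thus maps $\mathfrak a$ isomorphically onto $\mathbb R^q$. Set $\phi_s=\exp\big((dz|_{\mathfrak a})^{-1}s\big)$.

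(c) Let $A_j$ be the generators of the flow in (b). Decompose $\mathbb C^p$ into their joint generalized eigenspaces. On each of these, $A(s)$ has a single eigenvalue $\lambda(s)$, which is linear in $s$. Let $A^+(s)=\sum_js_jA_j^+$ act there as the scalar $\mathrm{Re}\,\lambda(s)$. These matrices commute. They are real, because conjugate eigenspaces receive the same scalar.

Let $\tau\in G$ and $s=z(\tau)$. Its linear part is $\kappa e^{A(s)}$, where $\kappa$ is the linear part of $\tau\phi_{-s}\in\ker z$. The matrix $\kappa$ commutes with all $A_j$ and has eigenvalues of modulus one. So $\kappa e^{A(s)}$ preserves each joint generalized eigenspace, and its eigenvalues there have modulus $e^{\mathrm{Re}\,\lambda(s)}$. If it is diagonalizable with positive eigenvalues, it equals that scalar there. ∎

We now prove Theorem 2. The equation defining a shift rule is a closed condition on $(y,y',U)$. Add it to the closed set in the proof of Lemma 1(c). That argument, with $y'=0$, shows that an exact shift rule implies (S). By Lemma 12(a) and (b), $X_f$ is a flow model.

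Conversely, assume (3). Under $\pi_y$, the variable $Z$ is Gaussian with mean $Hm_1(y)$ and a covariance free of $y$. The variable $W$ remains independent of $Z$ and keeps its law. Hence
$$\pi_y=\phi_{Hm_1(y)-Hm_1(y')}\,\pi_{y'}.\tag{9}$$
Comparing covariances shows that (4) is orthogonal. Comparing means shows that the corresponding $\xi_{y,y'}$ is the map in (9). So (4) is an exact shift rule. ∎

### A.4 Proofs of Theorem 3 and Corollary 4

Suppose that $U=I$ is exact. By Lemma 1(b), the map $\tau_\theta=\xi_{y,0}$ sends $\mu$ to $\mu_\theta$ for every $y=R\theta$. Its linear part $P=S_yS_0^{-1}$ is similar to $S_0^{-1/2}S_yS_0^{-1/2}$. So $P$ is diagonalizable with positive eigenvalues.

Here $\mathcal E$ consists of affine functions, and by (A0) two distinct affine functions cannot agree $\mu$-almost everywhere. Modulo constants, $\mathcal E$ is thus a space $\mathcal E'$ of row vectors, which contains the rows of $H$. Composition with $\tau_\theta$ acts on $\mathcal E'$ by $a\mapsto aP$. By Lemma 11, this action has eigenvalues of modulus one. As the restriction of a diagonalizable map with positive eigenvalues, it must be the identity. Hence $HP=H$.

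Therefore (S) holds and $\tau_\theta\in G$. Put $\phi_s=\tau_{C^{-1}s}$, which is continuous in $s$. By Lemma 12(c), its linear part is $e^{A^+(s)}$. The maps $\phi_s\phi_{s'}$ and $\phi_{s+s'}$ have the same linear part, and by (8) they send $\mu$ to the same law. Comparing means shows that they are equal.

So $\phi$ is a flow in $G$ with generators $A_j^+$, and Lemma 12(a) gives (3). The matrix $e^{A^+(s)}S_0$ equals some $S_y$, so it is symmetric for all $s$. Differentiation at $s=0$ gives (5).

Conversely, assume (3) and (5), and let $s=Hm_1(y)-Hm_1(0)$. Then
$$e^{A(s)}S_0=e^{A(s)/2}\,S_0\,\big(e^{A(s)/2}\big)^T$$
is symmetric and positive definite. By (9), its product with its transpose is $m_2(y)$. It therefore equals $S_y$, and the exact rule (4) reduces to $I$. This proves Theorem 3. ∎

We turn to Corollary 4. Under statement 1, the posteriors are translates of one another and $m_1$ is affine. So $m_1$ is the linear regression of $X_f$ on $Y$, and the EnKF is exact. Under statement 2, the posteriors are translates of one another, so $U=I$ is exact in all coordinates. Statement 3 clearly implies statement 4.

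Assume statement 4. For $T\in\mathcal T$, apply the proof above to $TX_f$ and express the resulting flow in the original coordinates. It lies in $G$, and its linear parts are diagonalizable with positive eigenvalues. By Lemma 12(c) its generators are the $A_j^+$, which do not depend on $T$. Condition (5) in the new coordinates says that
$$TA_j^+T^{-1}\big(TS_0^2T^T\big)^{1/2}\quad\text{is symmetric.}\tag{10}$$
This is a real analytic equation in $T$. It holds on a set that is not null, hence on a whole component of the general linear group. It is unchanged when $T$ is multiplied on the left by a reflection, so it holds on both components.

Take $T=DS_0^{-1}$ with $D$ symmetric positive definite, and put $B_j=S_0^{-1}A_j^+S_0$. Then (10) says that $DB_j$ is symmetric for every such $D$. So $B_j$ is symmetric and commutes with every $D$, which makes it a scalar matrix. Generators of a flow satisfy $HA_j^+=0$, so the scalar is zero. The flow consists of translations $x\mapsto x+Bs$, and (3) is statement 1. ∎

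### A.5 Proof of Theorem 5

The idea is to show that $\Lambda$ is an algebraic function along each line. We first enlarge the symmetry group to a semialgebraic one by a compact factor.

Call a Lie algebra of real matrices *algebraic* if it is the Lie algebra of a real algebraic matrix group. We use the following results of Chevalley; see [4, §§4 and 7].

- An algebraic Lie algebra contains the semisimple and nilpotent parts of its elements.
- A Lie algebra spanned by algebraic subalgebras is algebraic.
- If $\bar{\mathfrak h}$ is the smallest algebraic Lie algebra containing $\mathfrak h$, then $[\bar{\mathfrak h},\bar{\mathfrak h}]=[\mathfrak h,\mathfrak h]$.

We also use that compact matrix groups and unipotent one-parameter groups are real algebraic, and that connected components and polynomial images of semialgebraic sets are semialgebraic [3, Chapter 2].

**Lemma 13.** *Let $\Gamma^0$ be a closed connected matrix group whose elements have only eigenvalues of modulus one. Let $\bar\Gamma$ be the identity component, in the usual topology, of its real Zariski closure. Then $\bar\Gamma$ is semialgebraic, and $\bar\Gamma=\Gamma^0\mathcal C$ for a compact set $\mathcal C$.*

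*Proof.* The group $\bar\Gamma$ is a component of a real algebraic group, so it is semialgebraic. Let $\mathfrak h$ be the Lie algebra of $\Gamma^0$, so that $\bar{\mathfrak h}$ is that of $\bar\Gamma$.

Take a basis of $\mathfrak h$, with Jordan decompositions $\zeta_i=\sigma_i+n_i$ for $i=1,\dots,k$. The semisimple parts $\sigma_i$ have purely imaginary eigenvalues. So the closure of $\exp(\mathbb R\sigma_i)$ is a compact torus $\mathcal C_i\subset\bar\Gamma$, with Lie algebra $\mathfrak t_i$. The space
$$\mathfrak h+\sum_i\mathfrak t_i=\sum_i(\mathfrak t_i+\mathbb Rn_i)$$
lies in $\bar{\mathfrak h}$ and contains $[\bar{\mathfrak h},\bar{\mathfrak h}]$, so it is a Lie algebra. It is spanned by algebraic subalgebras and contains $\mathfrak h$, so it equals $\bar{\mathfrak h}$.

Consequently $\Gamma^0\mathcal C_1\cdots\mathcal C_k$ contains a neighborhood of the identity in $\bar\Gamma$. It is a subgroup, because $\Gamma^0$ contains the commutator subgroup of $\bar\Gamma$. Since $\bar\Gamma$ is connected, it is all of $\bar\Gamma$. ∎

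Suppose that an exact rule exists. By Lemmas 1(c) and 11(a), every $b_\theta$ lies in the $\Gamma$-orbit of $0\in\mathcal E$. View $\Gamma$ as a closed matrix group on $\mathcal E\oplus\mathbb R$, with identity component $\Gamma^0$. By Lemma 11(b), Lemma 13 applies. The elements of $\bar\Gamma$ are still affine maps of $\mathcal E$ that commute with the addition of constants, since these are algebraic conditions.

Fix $\theta$ and put $\ell(t)=\Lambda(t\theta)$. The group $\Gamma$ has countably many components. Hence a single orbit $\Gamma^0v_0$ contains $b_{t\theta}$ for uncountably many $t$. The larger orbit
$$\mathcal O=\bar\Gamma v_0=\Gamma^0\mathcal Cv_0$$
is semialgebraic. The function $\Psi$ is bounded on $\mathcal O$, because it is continuous and $\Gamma^0$-invariant.

No two distinct points of $\mathcal O$ differ by a constant. Otherwise $\gamma v=v+c$ for some $v\in\mathcal O$, $\gamma\in\bar\Gamma$ and $c\ne0$, and then $\Psi(\gamma^nv)=\Psi(v)+nc$ is unbounded. The semialgebraic set
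$$\{(t,s)\in\mathbb R^2:\ t\,\theta^Th-s\in\mathcal O\}$$
thus meets each vertical line at most once. It has empty interior, so it lies in the zero set of a nonzero polynomial $F$. We conclude that
$$F(t,\ell(t))=0\tag{11}$$
for uncountably many $t$, and by analyticity for all real $t$.

The function $M(t)=\int e^{t\theta^Th}d\mu$ is entire, and $\ell$ is a branch of $\log M$. Equation (11) persists under analytic continuation along paths that avoid the zeros of $M$. Choose a real $t_1$ such that $F(t_1,\cdot)$ is not the zero polynomial. Suppose that $M$ has a zero of multiplicity $k$. A loop based at $t_1$ that winds once around this zero, and around no other, adds $2\pi ik$ to $\ell(t_1)$. Repeating the loop gives infinitely many roots of $F(t_1,\cdot)$, which is impossible.

So $M$ has no zeros and $\ell$ is entire. By (7),
$$\mathrm{Re}\,\ell(t)=\log|M(t)|\le\ell(\mathrm{Re}\,t)\le\text{const}\cdot(1+|t|^2).$$
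By the Borel–Carathéodory inequality, $\ell$ is a polynomial of degree at most two. Thus $\theta^TZ$ is Gaussian under $\mu$ for every $\theta$. So $Z$ is Gaussian under $\mu$, and hence under the forecast law. ∎

### A.6 Proofs of Corollary 6 and Proposition 7

Part (a) of the corollary follows from Theorem 5, since Gaussian forecasts have posteriors that are translates of one another.

For (b), suppose that the generators are lower triangular, and let $s=Hm_1(y)-Hm_1(y')$. By (9), $e^{A(s)}L_{y'}$ is a lower triangular factor of $m_2(y)$ with positive diagonal. It equals $L_y$, so the Cholesky rule coincides with (4).

Conversely, suppose that the Cholesky rule is exact. By Theorem 5, the posterior covariance of $Z$ does not depend on $y$. Neither does the leading $q\times q$ block of $L_y$, so $HL_yL_0^{-1}=H$. By Lemma 1(b), the maps $\tau_\theta=\xi_{R\theta,0}$ therefore verify (S). By (8) and the uniqueness of Cholesky factors, $\tau_\theta\tau_{\theta'}=\tau_{\theta+\theta'}$. So $s\mapsto\tau_{C^{-1}s}$ is a flow in $G$ with lower triangular generators, and Lemma 12(a) applies.

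For (c), sufficiency is Theorem 2. Suppose that an exact rule exists. By Lemma 1(c), for each $\theta$ there is an invertible affine $\tau$ with $\tau\mu=\mu_\theta$. By Theorem 5, $H\tau(x)$ is Gaussian under $\mu$, with the same variance as $Hx$. The hypothesis gives $H\tau(x)=\pm Hx+\text{const}$. As in the proof of (8), $\tau\mu_{\theta'}=\mu_{\theta\pm\theta'}$.

The values of $\theta$ attainable with the plus sign thus form a subgroup of $\mathbb R$. Composing two maps with the minus sign shows that any two values outside this subgroup differ by an element of it. Its index is at most two, and $\mathbb R$ has no subgroup of index two. So (S) holds and Lemma 12 applies. ∎

For Proposition 7, realize $X_f$ as a measurable function of $Z$ and an independent variable $V$ that is uniform on $[0,1]$. Let $f_0=1,f_1,\dots$ be an orthonormal basis of $L^2[0,1]$. Polynomials are dense in $L^2$ of a Gaussian law. So for large $k\ge1$, the span of the products
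$$Z^\alpha f_l(V),\qquad|\alpha|\le k,\quad l\le k,$$
approximates the coordinates of $X_f$ with total mean square error below $\delta$.

Let $\tilde X$ list these products, omitting the constant. Put $Z$ first and order the rest by increasing $|\alpha|$. The products are linearly independent, so $\tilde X$ satisfies (A0). By the binomial formula, replacing $Z$ by $Z+s$ acts on $\tilde X$ by an affine map $\phi_s$ with lower triangular linear part. These maps form a flow, and $\tilde X=\phi_Z(W)$, where $W$ is the list evaluated at $(0,V)$. Corollary 6(b) completes the proof. ∎

### A.7 Proof of Theorem 8

By the triangle inequality it suffices to treat one half of the ensemble. We condition on the sequence that supplies its estimates.

For each fixed $y'$, the strong law gives $\hat m_1(y')\to m_1(y')$, $\hat m_2(y')\to m_2(y')$ and $\|\hat\nu_{y'}-\nu_{y'}\|\to0$, almost surely. By Fubini's theorem, almost surely these limits hold at $y$ and at $P_Y$-almost every $y'$. We work on this event.

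The standardized updated particles are conditionally i.i.d. with law $\rho_n=\int\rho_{n,y'}P_Y(dy')$, where $\rho_{n,y'}$ is their law given the simulated observation $y'$. Fix a $y'$ at which the limits hold. For large $n$ the estimated covariances are nonsingular, and
$$\rho_{n,y'}=(\alpha_n\circ\hat U_n\circ\beta_n)\,\nu_{y'}.$$
Here $\hat U_n$ is the rotation chosen at $y'$, and
$$\alpha_n(u)=S_y^{-1}\big(\hat m_2(y)^{1/2}u+\hat m_1(y)-m_1(y)\big),$$
$$\beta_n(u)=\hat m_2(y')^{-1/2}\big(S_{y'}u+m_1(y')-\hat m_1(y')\big).$$
Both maps converge to the identity.

By rotation invariance of the norm, $\|U\hat\nu_{y'}-\hat\nu_y\|$ converges to $\|U\nu_{y'}-\nu_y\|$ uniformly in $U$. So every limit point $U^*$ of $\hat U_n$ minimizes the latter, and along the corresponding subsequence $\rho_{n,y'}\to U^*\nu_{y'}$ weakly. Since $O(p)$ is compact,
$$\|\rho_{n,y'}-\nu_y\|\to\min_U\|U\nu_{y'}-\nu_y\|.$$
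The triangle inequality and bounded convergence show that $\limsup_n\|\rho_n-\nu_y\|$ is at most the right side of (6).

The standardized empirical distribution of this half differs from $\rho_n$ by an average of $n$ conditionally independent, centered Hilbert space variables of norm at most two. The fourth moment of the norm of this average is $O(n^{-2})$. By the Borel–Cantelli lemma it tends to zero almost surely, which proves (6).

If an exact rule exists, the right side of (6) vanishes for every $y$, by Lemma 1(c). ∎
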